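# KWIK Learning Transfers Every Fixed-State Guarantee to Large-Scale Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that if a class of payoff functions is KWIK-learnable, then any bandit algorithm for a single state can be efficiently converted into one for arbitrary state sequences, *instance by instance*. The conversion multiplies the algorithm's regret on the true payoff function, and simultaneously every other bounded nonnegative cost, by a factor determined by the don't-know bound. This strengthens the reduction of Abernethy, Amin, Draief and Kearns (2013). We give matching impossibility results: the factor is optimal up to logarithms, and every class that admits such a conversion for all tasks is KWIK-learnable.

## 1. Introduction

We study multi-armed bandit (MAB) problems whose state and action spaces are both too large to enumerate. Abernethy et al. (2013) solve such problems from two ingredients. One is a *Knows What It Knows* (KWIK) learner, which predicts payoffs to within $\epsilon$ and abstains at most $\mathbf B(\epsilon)$ times (Li et al., 2011). The other is an algorithm for the case in which the state never changes. Their main theorem gives regret roughly $\mathbf B(\epsilon)+\epsilon T$ over $T$ rounds. This bound stays the same however small the regret of the fixed-state algorithm is.

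Our main result is a reduction from the same two ingredients that inherits the performance of the fixed-state algorithm. Its regret is
$$R(T)=O(\Gamma\log T)\cdot(1+r),\qquad \Gamma=\Big(\int_0^1\sqrt{\min\{\mathbf B(\epsilon),T\}}\,d\epsilon\Big)^2 .$$
Here $r$ bounds the regret of the fixed-state algorithm over $n=\lceil T/\Gamma\rceil$ steps *on the true payoff function, in the states presented*. It is not a worst case over the class, and the reduction does not need to know it. Up to logarithms, the rates compare as follows.

| | $\mathbf B(\epsilon)=\epsilon^{-2}$ | $\mathbf B(\epsilon)=\epsilon^{-d}$, $d>2$ |
|---|---|---|
| Abernethy et al. (2013) | $T^{2/3}$ | $T^{d/(d+1)}$ |
| This paper, when $r=\sqrt n$ | $\sqrt T$ | $T^{(d-1)/d}$ |
| This paper, when $r=\operatorname{polylog} n$ | $\operatorname{polylog}T$ | $T^{(d-2)/d}$ |

The reduction never compares two payoffs, so its guarantee also covers costs that the learner cannot observe, such as the number of unsafe actions. The earlier bound is recovered as a special case, up to constants and logarithms.

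We then show that $\Gamma$ is the right factor, up to logarithms, for every don't-know bound that is at least $\epsilon^{-2}$. In a model where the task may change from round to round, we prove a converse for each individual class: any reduction with our guarantee yields a KWIK learner with a matching bound.

Since 2013, most general reductions have used regression (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022), including those for large action spaces (Foster et al., 2021a; Zhu et al., 2022; Qin & Zhang, 2026). They assume less than KWIK learnability and give worst-case rates. No reduction to regression can give our guarantee (Section 4.1). Gap-dependent bounds for arbitrary states are known under bounded eluder dimension (Foster et al., 2021b, building on Russo & Van Roy, 2013). These require optimizing confidence bounds over all actions, and they adapt only to gaps. For linear payoffs and i.i.d. states, Hao et al. (2020) obtain asymptotic instance optimality with finitely many states, and Hanna et al. (2023) give a worst-case reduction to fixed-state algorithms. To our knowledge, no earlier reduction preserves the instance-dependent behavior of an arbitrary fixed-state algorithm.

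We borrow three ideas. Running an algorithm on a surrogate model and changing measure underlies the lower bounds of Foster et al. (2021a), and was used algorithmically by Glasgow & Rakhlin (2023). Keeping one estimator per accuracy goes back to Auer (2002). Our likelihood-ratio calculation is the one used for composition in differential privacy (Mironov, 2017). The new part is the rule for stopping a simulation and choosing which simulated action to play.

## 2. Large-Scale Multi-Armed Bandits

**The Setting.** The learner knows a class $\mathcal F_\Theta$ of functions $f_\theta:\mathcal X\times\mathcal A\to[0,1]$, but not the true $\theta$. On round $t\le T$, Nature picks a state $\mathbf x^t$, possibly depending on the past. The learner plays $\mathbf a^t$ and observes $y^t=f_\theta(\mathbf x^t,\mathbf a^t)+\eta^t$, where the $\eta^t$ are i.i.d. with mean zero.

Along with $\mathbf x^t$, Nature fixes a *cost function* $c^t:\mathcal A\to[0,1]$. It may depend on $\theta$ and on the past, and it is never shown to the learner.

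**Definition 1.** *The* **cost** *of an algorithm is $C(T)=\mathbb E\sum_{t\le T}c^t(\mathbf a^t)$. Its* **regret** *$R(T)$ is its cost when $c^t$ is*
$$\mathrm{gap}^t(\mathbf a)=\sup_{\mathbf a'}f_\theta(\mathbf x^t,\mathbf a')-f_\theta(\mathbf x^t,\mathbf a).$$

Other choices of $c^t$ count $\Delta$-suboptimal actions, measure the shortfall from an approximation ratio, or record constraint violations. We write $\tilde O$ to hide logarithmic factors.

**Example: Pairwise Interaction Models.** We use the running example of Abernethy et al. States and actions lie in the unit ball of $\mathbb R^p$, and $f_\theta(\mathbf x,\mathbf a)=\sum_{i,j}\theta_{i,j}x_ia_j$ with $\|\theta\|_2\le1$. We assume that payoffs lie in $[0,1]$ and that the noise is 1-sub-Gaussian.

## 3. Assumptions: KWIK Learnability and a Fixed-State Algorithm

### 3.1. KWIK Learning

On each trial a KWIK learner receives an input $\mathbf z=(\mathbf x,\mathbf a)$ and outputs either a number in $[0,1]$ or $\perp$. Only after $\perp$ does it see a noisy value of $f_\theta(\mathbf z)$. Inputs may depend on earlier outputs and labels, as they do in the original reduction.

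**Definition 2.** *A learner has* **don't-know bound** *$\mathbf B(\epsilon,\delta)$ if, over any $T$ trials, it outputs $\perp$ at most $\mathbf B(\epsilon,\delta)$ times, and with probability at least $1-\delta$ all its other outputs are $\epsilon$-accurate.*

Without loss of generality $\mathbf B$ is a positive integer and is nonincreasing in $\epsilon$. Put
$$\Gamma=\Big(\int_0^1\sqrt{\min\{\mathbf B(\epsilon,\delta),T\}}\,d\epsilon\Big)^2\in[1,T].$$
To *consult* a learner on $\mathbf z$ means to give $\mathbf z$ to a copy of it, which is then discarded. We take the learner to be deterministic. Appendix A.3 removes this restriction.

**Example Revisited: Pairwise Interactions.** The payoff is linear in $\phi=\mathbf x\otimes\mathbf a$. Let $V=I+\sum\phi\phi^\top$, summed over labeled inputs, and let $\hat\theta$ be the ridge estimate. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability $1-\delta$ we always have
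$$\|\hat\theta-\theta\|_V\le\omega:=1+\sqrt{p^2\ln(1+T)+2\ln(1/\delta)}.$$
Output $\perp$ when $\omega\|\phi\|_{V^{-1}}>\epsilon$. Each $\perp$ multiplies $\det V$ by more than $1+\epsilon^2/\omega^2$, and $\det V\le(1+T)^{p^2}$. Hence $\mathbf B=\tilde O(p^4/\epsilon^2)$.

### 3.2. Fixed-State Algorithms

Abernethy et al. state their second assumption as fixed-state optimization, and note that it is equivalent to having a no-regret algorithm for each fixed state. We use the latter form.

Let `FixedStateMAB` be any algorithm that is given a state $\mathbf x$ and a horizon $n$, and plays actions $\mathbf a_1,\dots,\mathbf a_n$. After $\mathbf a_i$ it sees a draw from $P_{\mu_i}$, where $\mu_i=f_\theta(\mathbf x,\mathbf a_i)$. We will generate these draws ourselves. We may take $P_\mu$ to be $N(\mu,1)$ or, if bounded payoffs are needed, the law on $\{-1,2\}$ with mean $\mu$. Both are sub-Gaussian with variance proxy at most $9/4$. For $\mu,\nu\in[0,1]$ and $\lambda\ge1$, both satisfy
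$$\mathbb E_{P_\mu}\big[(dP_\nu/dP_\mu)^\lambda\big]\le e^{\lambda^2(\nu-\mu)^2/2}.\tag{1}$$
For the Gaussian, the left side equals $e^{\lambda(\lambda-1)(\nu-\mu)^2/2}$. For the two-point law, the ratio is $1+Z\le e^Z$ with $\mathbb EZ=0$ and $|Z|\le|\nu-\mu|$, so Hoeffding's lemma applies.

The *fixed-state cost* of $(\theta,\mathbf x,c)$ is $\mathbb E\sum_{i\le n}c(\mathbf a_i)$. The fixed-state cost *at tolerance $\tau$* is the supremum of this expectation when an adaptive, possibly randomized adversary picks each $\mu_i\in[0,1]$ within $\tau$ of $f_\theta(\mathbf x,\mathbf a_i)$. We need $\tau>0$ only to recover the earlier theorem, whose optimizer tolerates such errors.

**Example Revisited: Pairwise Interactions.** A fixed state leaves a $p$-dimensional linear bandit. Suppose $\mathcal A$ is a polytope with a linear optimization oracle. The algorithm ConfidenceBall$_1$ of Dani et al. (2008) runs in polynomial time and has regret $\tilde O(\min\{p^{3/2}\sqrt n,\ p^3/\Delta\})$. Here $\Delta$ is the unknown gap between the optimal payoff and the best suboptimal vertex.

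## 4. An Instance-by-Instance Reduction of MAB to KWIK

The original reduction plays the first action on which its learner says $\perp$. That action may be very costly, even though the fixed-state algorithm would have tried it only once.

Our reduction instead *rehearses* the fixed-state algorithm. It answers each step with the most accurate estimate available and charges the squared accuracy to a budget. Until the budget runs out, the rehearsal is statistically close to a real run. It takes about $\epsilon^{-2}$ steps at accuracy $\epsilon$ to exhaust the budget, so a random one of those steps costs at most about $r\epsilon^2$. We play it for real, which uses up one don't-know of the learner with accuracy $\epsilon/2$.

Fix an integer $n\ge1$, a tolerance $\tau\ge0$ and $\delta\in(0,1/3]$. Define
$$\Lambda=\ln(1/\delta),\quad M=\lceil\Lambda/\delta\rceil,\quad \epsilon_0=\max\{\tau,(n\Lambda)^{-1/2}\},\quad\epsilon_k=2^k\epsilon_0 .$$
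Let $K$ be the least $k\ge0$ with $\epsilon_k\ge1/2$. For each $k<K$ we keep a learner $\texttt{KWIK}_k$ with parameters $(\epsilon_k,\delta)$.

The *level* of an input is the least $k$ for which consulting $\texttt{KWIK}_k$ returns a number, and its *estimate* is that number. If every learner returns $\perp$, the level is $K$ and the estimate is $1/2$.

Each level has a weight $w_k$ and a share $\pi_k$. Set $w_0=1/n$ and $\pi_0=1/2$. For $1\le k\le K$ set
$$w_k=\Lambda\epsilon_k^2,\quad T_k=\min\{\mathbf B(\epsilon_{k-1},\delta),T\},\quad \pi_k=\frac{\epsilon_k\sqrt{T_k}}{2S},\quad\text{where } S=\sum_{j=1}^K\epsilon_j\sqrt{T_j}.$$

**Algorithm 1** `KWIKRehearse`

```
 1: for t = 1, ..., T do
 2:     receive x^t;  pool <- empty multiset
 3:     repeat M times                          // independent rehearsals
 4:         start a fresh FixedStateMAB(x^t, n);  u <- 0
 5:         while u < 1 do
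 6:             a <- next action of FixedStateMAB
 7:             (k, ŷ) <- level and estimate of (x^t, a)
 8:             add (a, k) to pool;  u <- u + w_k
 9:             if u < 1, give FixedStateMAB a draw from P_ŷ
10:     N_k <- number of pool entries of level k, for each k
11:     k^t <- least k with w_k N_k >= π_k M
12:     play a^t, a uniformly random pool entry of level k^t;  observe y^t
13:     if k^t >= 1, give input (x^t, a^t) and label y^t to KWIK_(k^t - 1)
```

**Theorem 1.** *Fix $\theta$. Suppose that every pair $(\mathbf x^t,c^t)$ Nature may present has fixed-state cost at most $r$, at horizon $n$ and tolerance $\tau$. Then Algorithm 1, which depends on neither $r$ nor the costs, satisfies*
$$C(T)\le\frac{28\,rT}{n}+\min\Big\{448\,\Lambda\Gamma\,(r+n\delta),\ \sum_{k<K}\mathbf B(\epsilon_k,\delta)\Big\}+(K+29)\,\delta T .$$
*Each round uses at most $Mn$ steps of `FixedStateMAB` and $KMn$ consultations.*

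*Proof.* Every weight is at least $1/n$, so a rehearsal has at most $n$ steps. This gives the last claim. Every rehearsal ends with $u\ge1$, so $\sum_kw_kN_k\ge M$. The shares are positive and sum to at most 1, so line 11 always finds a nonempty level.

**Step 1: inaccurate estimates.** Consider a *clipped* process, in which each level-$k$ estimate is moved to the nearest point within $\epsilon_k$ of the true payoff. It agrees with the real process until some consultation is inaccurate.

For each $k<K$, an adversary who knows $\theta$ can carry out the clipped process itself, computing the consultations of $\texttt{KWIK}_k$ from the labels it has seen. It presents to $\texttt{KWIK}_k$ the inputs of line 13, and also the first input whose consultation is inaccurate. By Definition 2, such an input arises with probability at most $\delta$. The expected costs of the two processes therefore differ by at most $K\delta T$. From now on we analyze the clipped process.

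**Step 2: one rehearsal.** Condition on the history through the choice of $(\mathbf x^t,c^t)$. Let $X\in[0,n]$ be the sum of $c^t$ over the actions of one rehearsal. We claim that
$$\mathbb EX\le e^2(r+n\delta).\tag{2}$$

Define a *reference* rehearsal with the same levels and stopping rule, in which line 9 draws from $P_\mu$ instead of $P_{\hat y}$. Here $\mu=\hat y$ if $|\hat y-f_\theta(\mathbf x^t,\mathbf a)|\le\tau$, and $\mu=f_\theta(\mathbf x^t,\mathbf a)$ otherwise. This is an initial segment of a fixed-state run at tolerance $\tau$. Costs are nonnegative, so $\mathbb E_{\rm ref}X\le r$.

At a step of level $k$ we have $(\hat y-\mu)^2\le w_k/\Lambda$. For $k\ge1$ this follows from clipping. For $k=0$, either $\mu=\hat y$, or $\tau<|\hat y-\mu|\le\epsilon_0$, in which case $\epsilon_0^2=1/(n\Lambda)$. The steps that receive a draw have total weight below 1. On every path, summing over those steps gives
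$$\sum_i(\hat y_i-\mu_i)^2\le1/\Lambda .$$

Let $L_j$ be the product of the ratios $dP_{\hat y_i}/dP_{\mu_i}$ over the draws made in the first $j$ steps. Its final value $L$ is the likelihood ratio of the rehearsal to the reference. By (1),
$$L_j^\Lambda\exp\Big(-\frac{\Lambda^2}2\sum_{i\le j}(\hat y_i-\mu_i)^2\Big),$$
with the sum over the same draws, is a supermartingale under the reference law. Hence $\mathbb E_{\rm ref}L^\Lambda\le e^{\Lambda/2}$. Since $\Lambda\ge1$, we also have $L\le e^2+e^{-2(\Lambda-1)}L^\Lambda$. Therefore
$$\mathbb EX=\mathbb E_{\rm ref}[LX]\le e^2r+ne^{2-3\Lambda/2},$$
which gives (2).

**Step 3: one round.** The rehearsal costs $X_1,\dots,X_M$ are conditionally independent, and $\mathbb Ee^{X_j/n}\le e^{(e-1)\mathbb EX_j/n}$. By Markov's inequality, with probability at least $1-\delta$,
$$\frac1M\sum_jX_j\le(e-1)e^2(r+n\delta)+\frac{n\Lambda}M\le14(r+n\delta).\tag{3}$$
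Rounds on which (3) fails contribute at most $\delta T$ in expectation. On any other round, with $k=k^t$, the expected cost of $\mathbf a^t$ given the pool is at most
$$\frac{\sum_jX_j}{N_k}\le14(r+n\delta)\,\frac{w_k}{\pi_k}.\tag{4}$$

**Step 4: all rounds.** Since $w_0/\pi_0=2/n$, the bounds (4) for rounds of level 0 sum to at most $28(r/n+\delta)T$.

On a round of level $k\ge1$, the learner $\texttt{KWIK}_{k-1}$ answers $\perp$ on $(\mathbf x^t,\mathbf a^t)$, and line 13 makes this a real trial. So there are at most $T_k$ such rounds. Rounds of positive level therefore cost at most $\sum_{k<K}\mathbf B(\epsilon_k,\delta)$. Alternatively, their bounds (4) sum to at most
$$14(r+n\delta)\sum_{k=1}^K\frac{T_kw_k}{\pi_k}=28\,\Lambda S^2(r+n\delta).$$
Because $\mathbf B$ is nonincreasing,
$$\epsilon_k\sqrt{T_k}\le4\int_{\epsilon_{k-1}/2}^{\epsilon_{k-1}}\sqrt{\min\{\mathbf B(\epsilon,\delta),T\}}\,d\epsilon .$$
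These intervals do not overlap, so $S^2\le16\Gamma$. Adding the contributions proves the theorem. □

Since the costs are arbitrary, each state can be held to its own standard. Hard states do not spoil the guarantee on easy ones.

**Corollary 1.** *Let $T\ge3$, $\tau=0$, $\delta=1/T$ and $n=\lceil T/\Gamma\rceil$. Then $C(T)=O(\Gamma\log T)(1+r)$. Moreover, if $r^t$ is the expected regret of `FixedStateMAB` over $n$ steps on $f_\theta(\mathbf x^t,\cdot)$, then*
$$\mathbb E\sum_{t\le T}\frac{\mathrm{gap}^t(\mathbf a^t)}{1+r^t}=O(\Gamma\log T).$$

*Proof.* We have $T/n\le\Gamma$, $n\delta\le1$ and $K=O(\log T)$. For the second claim, take $c^t=\mathrm{gap}^t/(1+r^t)$, whose fixed-state cost is at most 1. □

**Corollary 2.** *Suppose $\mathbf B(\epsilon,1/T)=\tilde O(D\epsilon^{-d})$ with $d\ge2$ and $1\le D\le T$. With $\tau=0$, $\delta=1/T$ and $n=\lceil(T/D)^{2/d}\rceil$,*
$$C(T)=\tilde O\big(D^{2/d}\,T^{1-2/d}\,(1+r)\big).$$

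*Proof.* Splitting the integral at $\epsilon_*=(D/T)^{1/d}$ gives $\Gamma=\tilde O(T\epsilon_*^2)$. Also $T/n\le T\epsilon_*^2$ and $n\delta\le1$. □

This gives the table in the introduction, with a single tuning for both of the new rows. Theorem 1 also contains the earlier bound, including its independence of the optimizer's query count.

**Corollary 3.** *Let $\epsilon\le1/2$. Suppose an optimizer finds an $\epsilon$-optimal action in any fixed state from at most $Q$ payoff queries, each answered to within $\epsilon$. Then Algorithm 1 can be instantiated so that, with $K=\lceil\log_2(1/\epsilon)\rceil$,*
$$R(T)\le\sum_{k<K}\mathbf B(2^{k-1}\epsilon,\delta)+84\,\epsilon T+(K+29)\,\delta T.$$

The proof is in the Appendix.

**Example Revisited: Pairwise Interactions.** With $D=p^4$, Corollary 2 gives a polynomial-time algorithm with regret $\tilde O(\min\{p^{3/2}\sqrt{DT},\ p^3D/\Delta\})$. Here $\Delta$ is the smallest gap among the states presented. The same bound holds for any class with $\mathbf B=\tilde O(D/\epsilon^2)$ that is linear in the action, whatever its dependence on the state.

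The reduction also inherits behavior that gaps do not describe. Following Lattimore & Szepesvári (2017), take the three actions $e_1$, $e_2$ and $(1-\alpha)e_1+2\alpha e_2$, with $0<\alpha\le1/4$. Suppose that in every state presented, the payoffs $u,v$ of $e_1,e_2$ satisfy $u\ge v$ and $|2v-u|\ge1/10$.

The sign of $2v-u$ determines the best action, and $O(\log n)$ plays of $e_1$ and $e_2$ find it with error probability $1/n$. So $r=O(\log n)$ and $R(T)=\tilde O(D)$, uniformly in $\alpha$. The gap is at most $\alpha$, so at $\alpha=T^{-1/2}$ bounds of the form $\min\{\sqrt T,1/\Delta\}$ give only $\sqrt T$.

Algorithms tailored to linear payoffs have better dependence on $p$ and lower running time. The contribution of Theorem 1 is that it applies to every KWIK learner and every fixed-state algorithm.

### 4.1. No Better General Reduction

Some dependence on fixed-state regret is unavoidable, since Nature may present a single state throughout. The factor $\Gamma$ is unavoidable too, even with unlimited computation.

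**Theorem 2.** *Let $T\ge4$, let $b(\epsilon)\ge\epsilon^{-2}$ be nonincreasing, and let $\Gamma_b=(\int_0^1\sqrt{\min\{b(\epsilon),T\}}\,d\epsilon)^2$. There are a two-action class with standard Gaussian noise and a number $r\ge1$ such that:*

- *the class has don't-know bound $O(b(\epsilon)\log(T/\delta))$;*
- *a fixed-state algorithm has regret at most $r$ at every horizon $n\le T$;*
- *every MAB algorithm has regret $\Omega(\Gamma_b\,r/\log^3T)$ on some instance.*

The proof is in the Appendix.

Nor can regression replace KWIK learning in Theorem 1, even for i.i.d. states. The following example is essentially due to Foster & Rakhlin (2020); see also Foster et al. (2021b).

Let $T=N^2$, draw states uniformly from $\{1,\dots,N\}$, and use standard Gaussian noise. Action 0 always pays $1/2$. Under $f_0$, action 1 pays $1/4$. The function $f_i$ is the same, except that action 1 pays $3/4$ in state $i$. The class has $N+1$ members, so regression has total squared error $O(\log T)$. Fixed-state regret is $O(\log n)$.

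Suppose the regret under $f_0$ is at most $N/4$. Then in some state $i$, action 1 is played at most once in expectation. The KL divergence between the runs under $f_0$ and $f_i$ is then at most $1/8$. By the inequalities of Markov and Pinsker, under $f_i$ action 1 is played in state $i$ fewer than four times with probability at least $1/2$. That state occurs at least $N/2$ times with probability at least $1-4/N$. So the regret is $\Omega(\sqrt T)$ under $f_0$ or under $f_i$.

## 5. A Model for Arriving Tasks

The preceding lower bounds concern particular classes. If the fixed-state algorithm may change with time, we obtain a converse for every class.

**Setting.** On round $t$, Nature hands the learner a state $\mathbf x^t$ and a fixed-state algorithm $\mathcal B^t$ with horizon $n$. For instance, $\mathcal B^t$ may be confined to the actions currently available. We also add *idle* actions $\mathrm{say}(v)$, for $v\in[0,1]$, which announce a value and return no observation. Costs are defined on all actions and remain hidden.

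**Definition 3.** *An algorithm is a* **$(G,\sigma)$-transfer algorithm** *for $\mathcal F_\Theta$ if, for every $\theta$ and $r$, it has $C(T)\le Gr+\sigma$ whenever each $\mathcal B^t$ has fixed-state cost at most $r$ on $(\theta,\mathbf x^t,c^t)$.*

**Reduction to KWIK Learning.** Run Algorithm 1 with $\tau=0$, rehearsing $\mathcal B^t$ on round $t$. Idle actions get level 0 and no draw.

**Theorem 3.** *This is a $(G,\sigma)$-transfer algorithm with $G=28T/n+448\Lambda\Gamma$ and $\sigma=\big(448\Lambda\Gamma n+(K+29)T\big)\delta$.*

*Proof.* The proof of Theorem 1 uses the fixed-state algorithm one round at a time. Idle steps contribute no factor to $L$. The proof therefore applies unchanged. □

**Impossibility Results.** The next theorem shows that no weaker assumption suffices, for any class. It is similar in spirit to the equivalence between KWIK learning and fair bandit algorithms (Joseph et al., 2016).

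**Theorem 4.** *Suppose $\mathcal F_\Theta$ has a $(G,\sigma)$-transfer algorithm $A$ with $G\ge1$ and $0<\sigma\le1/2$. Let $s=\lceil\log_2(1/\sigma)\rceil$. For every $\epsilon\in(0,1]$ there is a KWIK learner, using one round of $A$ per trial, with*
$$\mathbf B(\epsilon,3s\sigma)=O\big(sG\epsilon^{-2}\log(2Gn/\sigma)\big).$$

*Proof.* Let $m=\lceil5\epsilon^{-2}\ln(2Gn/\sigma)\rceil$. On input $(\mathbf x,\mathbf a)$, give $A$ the state $\mathbf x$ and the following task. Play $\mathbf a$ for $\min\{m,n\}$ steps. On all remaining steps, announce the average payoff, clipped to $[0,1]$.

If $A$ plays $\mathrm{say}(v)$, predict $v$. If it plays $\mathbf a$, output $\perp$ and pass the label to $A$. Otherwise give up, which means predicting $1/2$ from then on.

We apply the transfer guarantee to two costs on this same run.

- The indicator of playing $\mathbf a$ has fixed-state cost at most $m$. So the expected number of $\perp$ outputs is at most $Gm+\sigma\le2Gm$.
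- The indicator of playing anything other than $\mathbf a$ or an $\epsilon$-accurate announcement has fixed-state cost at most $2ne^{-2m\epsilon^2/9}\le\sigma/G$. So we err or give up with probability at most $2\sigma$.

Now restart $A$ whenever its current copy has produced $\lceil4Gm\rceil$ outputs of $\perp$, and give up once $s$ copies are exhausted. Both bounds apply to each fresh copy conditionally on the past, if we pad its run with zero-cost rounds. By Markov's inequality, each copy is exhausted with conditional probability at most $1/2$. The total failure probability is at most $2s\sigma+2^{-s}\le3s\sigma$, and there are at most $s\lceil4Gm\rceil$ outputs of $\perp$. □

The learner in Theorem 4 has $\Gamma=\tilde O(G)$. Take $n=T$, and let $\sigma$ and $\delta$ range over inverse polynomials in $T$. Theorems 3 and 4, with Appendix A.3, then show that for every class the best transfer factor and the best value of $\Gamma$ agree up to logarithms. Both directions preserve polynomial running time.

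## A. Appendix

### A.1. Proof of Corollary 3

**Restatement of Corollary 3:** Given a $Q$-query fixed-state optimizer with accuracy $\epsilon\le1/2$, Algorithm 1 achieves $R(T)\le\sum_{k<K}\mathbf B(2^{k-1}\epsilon,\delta)+84\epsilon T+(K+29)\delta T$, where $K=\lceil\log_2(1/\epsilon)\rceil$.

*Proof.* Assume $Q\ge1$. Set $\tau=\epsilon/2$, $m=\lceil18\epsilon^{-2}\ln(2Q/\epsilon)\rceil$ and $n=\lceil Qm/\epsilon\rceil$. Let `FixedStateMAB` answer each query of the optimizer with the average of $m$ plays, and then repeat the optimizer's output. If the optimizer exceeds $Q$ queries, it repeats an arbitrary action.

By the sub-Gaussian martingale bound, each average is within $\epsilon/2$ of the average of its means $\mu_i$, except with probability $2e^{-m\epsilon^2/18}\le\epsilon/Q$. So all answers are $\epsilon$-accurate with probability at least $1-\epsilon$. The fixed-state regret at tolerance $\tau$ is therefore at most $Qm+2\epsilon n\le3\epsilon n$.

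Finally, $n\ge4/\epsilon^2$ gives $\epsilon_0=\epsilon/2$. Apply Theorem 1 with the second term of the minimum. □

### A.2. Proof of Theorem 2

**Restatement of Theorem 2:** For $T\ge4$ and nonincreasing $b(\epsilon)\ge\epsilon^{-2}$, some class with don't-know bound $O(b(\epsilon)\log(T/\delta))$ and fixed-state regret at most $r$ forces regret $\Omega(\Gamma_br/\log^3T)$.

*Proof.* Let $J=\lceil\frac12\log_2T\rceil$. Choose $\Delta\in\{2^{-1},\dots,2^{-J}\}$ to maximize $\Delta^2\min\{b(\Delta),T\}$, and call the maximum $D_*$. The choice $\Delta=1/2$ shows that $D_*\ge1$.

Each interval $[2^{-j},2^{1-j}]$ with $1\le j\le J$ contributes at most $\sqrt{D_*}$ to the integral defining $\Gamma_b$. The interval $[0,2^{-J}]$ contributes at most 1. Hence $\Gamma_b\le(J+1)^2D_*$.

Take $D=\lfloor D_*\rfloor\ge D_*/2$ states. For $\theta\in\{\pm1\}^D$, set $f_\theta(x,0)=1/2$ and $f_\theta(x,1)=1/2+\theta_x\Delta$.

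For $\epsilon\ge\Delta$, a KWIK learner can always answer $1/2$. For $\epsilon<\Delta$, it abstains $\lceil2\Delta^{-2}\ln(D/\delta)\rceil$ times on each input $(x,1)$. It then infers $\theta_x$ by comparing the average label with $1/2$. It fails with probability at most $\delta$. Since $D/\Delta^2\le b(\Delta)\le b(\epsilon)$, it has the stated don't-know bound.

In a fixed state, play action 1 for $\lceil2\Delta^{-2}\ln T\rceil$ steps and then commit to the apparently better action. The choice is wrong with probability at most $1/T$. So the regret is at most $r:=2\ln(T)/\Delta+2\Delta$.

For the lower bound, draw $\theta$ uniformly and present each state for $\Delta^{-2}$ consecutive rounds. This uses at most $T$ rounds. In state $x$, the learner has at most $\Delta^{-2}$ Gaussian observations that depend on $\theta_x$. Even with all of them, the optimal test errs with probability $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. The expected regret is thus at least
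$$0.15\,D/\Delta=\Omega(\Gamma_b\,r/\log^3T).\qquad\square$$

### A.3. Randomized KWIK Learners

**Lemma 1.** *Let $N\ge TMn$, $s=\lceil\log_2(2N/\delta)\rceil$ and $\delta'=\delta/(2Ns)$. Theorems 1 and 3 hold for randomized KWIK learners with $\mathbf B(\epsilon,\delta)$ replaced by $2\mathbf B(\epsilon,\delta')$, at a polynomial cost in running time.*

*Proof.* The proof of Theorem 1 uses three properties of each learner:

1. Consultations within a round are independent, given the past and their inputs.
2. With probability $1-\delta$, all numerical answers are accurate.
3. The number of labeled inputs is always within the stated bound.

Write $B=\mathbf B(\epsilon,\delta')$, and store the list $H$ of labeled inputs. To consult on $\mathbf z$, run $s$ fresh copies of the learner on the inputs of $H$ followed by $\mathbf z$. Supply the stored label whenever a copy asks for one on $H$. Return the first numerical answer on $\mathbf z$, or $\perp$ if there is none. Once $|H|=2B$, return $1/2$ in place of $\perp$. Properties 1 and 3 hold by construction.

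Each copy faces a legitimate adaptive adversary. That adversary simulates the whole process, and draws for itself the labels that the copy does not request. So with probability at least $1-Ns\delta'=1-\delta/2$, no copy is inaccurate.

Let $q(H,\mathbf z)$ be the probability that a fresh copy says $\perp$ on $\mathbf z$ after $H$. With probability at least $1-N2^{-s}\ge1-\delta/2$, every consultation on which all $s$ copies say $\perp$ has $q(H,\mathbf z)\ge1/2$.

On this event, suppose all copies say $\perp$ on some $\mathbf z$ when $|H|=2B$. A fresh copy run on $H$ and $\mathbf z$ would then abstain at least $(2B+1)/2>B$ times in expectation, which is impossible. So the substitute answer $1/2$ is never used, and property 2 follows. □
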